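# The Ellipsoid Method with Perfect Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ellipsoid method discards its cuts, and its quadratic dependence on the dimension $n$ is commonly attributed to this loss. We study methods that keep every cut and query the center of an enclosing ellipsoid whose volume is within a factor $\kappa$ of the smallest possible. The task is to find a point of a convex set that is given by a separation oracle and contains a translate of $\varepsilon$ times the initial polytope. For $1\le\kappa\le c\sqrt n$ and $\varepsilon\le 1/2$, where $c>0$ is an absolute constant, we prove that the optimal worst-case number of oracle calls is $\Theta(n^2\kappa^{-2}\ln(1/\varepsilon))$. Thus recomputing the minimum volume ellipsoid from all cuts gains only a constant factor over the ellipsoid method in the worst case. Allowing ellipsoids larger by a factor of order $\sqrt n$ gives the rate of the center-of-gravity method. We also show that the weighted center of Liao and Todd, with optimal weights, tight bounds and deep cuts, can need $\Omega(n^2)$ calls when $\varepsilon=1/4$.

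**Key words.** ellipsoid method, minimum volume ellipsoid, weighted center, cutting plane method, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 52A40

## 1. Introduction and earlier work on centers

We study the feasibility problem

$$\text{(FP)}\qquad\text{find } x\in K,$$

where $K$ is a closed convex subset of a known full-dimensional polytope $P_0\subset R^n$. We assume that $K$ contains a translate of $\varepsilon P_0$, with $0<\varepsilon\le1/2$. Given $x$, an oracle either confirms that $x\in K$ or returns an inequality $a^Ty\le\beta$, $a\ne0$, that is valid on $K$ and has $a^Tx\ge\beta$.

After an unsuccessful query $x_k$, a cutting plane method sets

$$P_{k+1}=P_k\cap\{y:a^Ty\le\beta'\},\qquad \beta\le\beta'\le a^Tx_k .$$

The cut is *central* if $\beta'=a^Tx_k$ and *deep* if $\beta'=\beta$. No cut is ever dropped. We count only oracle calls.

Let $E(P)$ be the minimum volume ellipsoid containing $P$. For $\kappa\ge1$, a point is a *$\kappa$-center* of $P$ if it is the center of an ellipsoid that contains $P$ and has volume at most $\kappa\operatorname{vol}E(P)$. Note that $\kappa$ compares volumes, not radii. Let $N(n,\kappa,\varepsilon)$ be the least number of calls that suffices, on all instances of (FP), for a method in which each $x_k$ is a $\kappa$-center of $P_k$.

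**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for $1\le\kappa\le c\sqrt n$ and $0<\varepsilon\le1/2$,*

$$c\,\frac{n^2}{\kappa^2}\ln\frac1\varepsilon\ \le\ N(n,\kappa,\varepsilon)\ \le\ C\,\frac{n^2}{\kappa^2}\ln\frac1\varepsilon .$$

The upper bound is proved in §2 and the lower bound in §3. The lower bound uses one fixed system of inequalities and allows cuts of any depth. It applies to every sequence of $\kappa$-centers, even one chosen at random or with full knowledge of the system. Section 4 treats weighted centers, and §5 gives conclusions.

The choice of a center is the oldest question about cutting plane methods. Levin [9] and Newman [13] used the center of gravity. By Grünbaum's inequality [3] this takes $O(n\ln(1/\varepsilon))$ calls, which is optimal in order [11]. Yudin and Nemirovskii [18] and Shor [14] replaced the polytope by an ellipsoid that is cheap to update. Their method takes $O(n^2\ln(1/\varepsilon))$ calls.

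Later centers recovered the linear dependence on $n$, up to logarithms, by retaining a polytope. They include the center of the largest inscribed ellipsoid [15], the volumetric center [17], and the variants in [8, 4, 19], which reduce the work per call. This history suggests that the ellipsoid method is slow because it forgets the polytope. That explanation is given, for example, in [4, §1.2].

Liao and Todd [10] point out that the center of $E(P)$ is a natural candidate but is hard to compute. They build a tractable substitute from the representation of Burrell and Todd [2], in which an enclosing ellipsoid is a weighted sum of quadratic inequalities, one for each constraint. An ellipsoid step changes one weight. They optimize all the weights, hoping to need many fewer iterations. Todd [16] returned to this representation, with weight decreases and improved bounds.

We ask how much can be gained by making the enclosing ellipsoid as small as possible. One cut through the center of a ball barely changes the smallest ellipsoid, but this does not show that a long run can be slow. For the center of $E(P_k)$ we know of no previous bounds other than the general ones, $\Omega(n\ln(1/\varepsilon))$ and $O(n^2\ln(1/\varepsilon))$. Theorem 1.1 closes this gap. It shows that forgetting is not the only obstacle, since insisting on a nearly minimal ellipsoid already costs the factor $n$.

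Our examples make the center run through the states of a binary counter. The use of a counter goes back to Klee and Minty [6], and our inequalities are perturbations of the lexicographic covers of Laurent and Sassano [7]. Nemirovski's example for Kelley's method [12, §3.3.2] is a related slow run with all cuts retained. What is new here is a geometry in which every nearly minimal ellipsoid must follow the counter.

## 2. Nearly minimal ellipsoids and their centers

### 2.1. Properties of $\kappa$-centers

All polytopes below are full-dimensional, and $\|x\|_H=(x^THx)^{1/2}$. We use John's theorem [5] in the following form. If $E(P)=\{x:\|x-\bar x\|_H\le1\}$, then there is a random point of $P$ with mean $\bar x$ and covariance $(nH)^{-1}$. In particular $\bar x\in P$.

**Lemma 2.1.** *Let $P'\subset P$ and $E(P)=\{x:\|x-\bar x\|_H\le1\}$, and let $\bar x'$ be the center of $E(P')$. Then*

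$$\|\bar x'-\bar x\|_H^2\le\frac2n\ln\frac{\operatorname{vol}E(P)}{\operatorname{vol}E(P')}.$$

*Proof.* Let $H'$ be the matrix of $E(P')$. John's random point of $P'$ lies in $E(P)$. Taking expectations and applying the arithmetic–geometric mean inequality gives

$$1\ge\|\bar x'-\bar x\|_H^2+\frac1n\operatorname{tr}(HH'^{-1})\ge\|\bar x'-\bar x\|_H^2+\Big(\frac{\operatorname{vol}E(P')}{\operatorname{vol}E(P)}\Big)^{2/n}.$$

Now use $1-y\le\ln(1/y)$. □

**Lemma 2.2.** *In the same notation, if $\kappa\ge3$ and $\|x-\bar x\|_H\le\kappa/(3\sqrt n)$, then $x$ is a $\kappa$-center of $P$.*

*Proof.* We may take $E(P)$ to be the unit ball and $x=(\eta,0,\dots,0)$. Put $B^2=1+1/n$ and $A^2=2B^2\kappa^2/9$. For $\|y\|\le1$,

$$\frac{(y_1-\eta)^2}{A^2}+\sum_{i>1}\frac{y_i^2}{B^2}\le\frac{2y_1^2+2\eta^2}{A^2}+\sum_{i>1}\frac{y_i^2}{B^2}\le\frac{\|y\|^2+1/n}{B^2}\le1 .$$

This ellipsoid centered at $x$ has relative volume $AB^{n-1}\le\sqrt{2e}\,\kappa/3<\kappa$. □

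The next lemma locates all $\kappa$-centers without computing $E(P)$.

**Lemma 2.3.** *Let $S$ be an $n$-simplex with barycentric coordinates $\lambda=(\lambda_0,\dots,\lambda_n)$. Suppose that*

$$S\subset P\subset\Big\{\sum_k\omega_k\lambda_k^2\le1\Big\},\qquad 0<\omega_k\le1,\qquad\prod_k\omega_k\ge\frac13 .$$

*Then every $\kappa$-center of $P$ satisfies $\|\lambda\|\le3\kappa/\sqrt n$.*

*Proof.* Identify $R^n$ with the hyperplane $\sum\lambda_k=1$, and give its unit ball volume 1. The displayed ellipsoid is no larger than the parallel section through the origin. That section has volume

$$\Big(\prod\omega_k\cdot\frac1{n+1}\sum\omega_k^{-1}\Big)^{-1/2}\le\sqrt3 .$$

Hence $\operatorname{vol}E(P)\le\sqrt3$.

Now let an ellipsoid with matrix $H$ and center $\lambda$ contain $S$. Let $y$ be $\lambda$ minus the centroid of $S$. Averaging over the vertices gives $\operatorname{tr}H\big(I/(n+1)+yy^T\big)\le1$. By the arithmetic–geometric mean inequality,

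$$\det H^{-1}\ge\Big(\frac n{n+1}\Big)^n\big(1+(n+1)\|y\|^2\big)\ge\frac{(n+1)\|\lambda\|^2}{e}.$$

For a $\kappa$-center we can choose $H$ with $\det H^{-1}\le3\kappa^2$. The result follows because $3e<9$. □

### 2.2. An algorithm for (FP)

Write $E(P_k)=\{x:\|x-\bar x_k\|_k\le1\}$ and $L_k=\ln(\operatorname{vol}E(P_0)/\operatorname{vol}E(P_k))$. Since $P_k$ contains a translate of $\varepsilon P_0$, we have $L_k\le n\ln(1/\varepsilon)$.

If we query $\bar x_k$, then $P_{k+1}$ lies in one half of $E(P_k)$. The standard ellipsoid step [1] gives $L_{k+1}\ge L_k+1/(2n+2)$. This proves the upper bound of Theorem 1.1 for $\kappa<3$.

For larger $\kappa$ we apply the center-of-gravity method inside a trust region. Old trust regions are retained but gradually enlarged.

**Algorithm 2.1.**

- Initialization. Put $\delta=\kappa/(3\sqrt n)$.
- For $k=0,1,\dots$, do

  Put $\phi_k=\lfloor 8L_k/(n\delta^2)\rfloor$ and $r_{ik}=\delta\,2^{\phi_k-\phi_i}$. Query the center of gravity of
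  $$Q_k=\{x\in P_k:\ \|x-\bar x_i\|_i\le r_{ik}\ \text{ for all } i\le k\}.$$

**Theorem 2.4.** *For $3\le\kappa\le\sqrt n$, Algorithm 2.1 queries only $\kappa$-centers and solves (FP) in $O(n^2\kappa^{-2}\ln(1/\varepsilon))$ calls.*

*Proof.* Since $r_{kk}=\delta$, Lemma 2.2 shows that every point of $Q_k$ is a $\kappa$-center of $P_k$. For $i\le k$, Lemma 2.1 gives

$$\|\bar x_k-\bar x_i\|_i^2\le\frac{\delta^2}4(\phi_k-\phi_i+1)\le\frac{r_{ik}^2}4. \tag{1}$$

The diameter of $P_k$ in $\|\cdot\|_i$ is at most 2. Thus $Q_k\supset\bar x_k+(\delta/4)(P_k-\bar x_k)$, and

$$\operatorname{vol}Q_k\ge(\delta\varepsilon/4)^n\operatorname{vol}P_0. \tag{2}$$

If $\phi_{k+1}=\phi_k$, then $Q_{k+1}$ lies in the part of $Q_k$ that survives the cut. Grünbaum's inequality gives $\operatorname{vol}Q_{k+1}\le(1-1/e)\operatorname{vol}Q_k$.

If $\phi_{k+1}=\phi_k+j$ with $j\ge1$, contract $Q_{k+1}$ toward $\bar x_k$ by the factor $2^{-j-1}$. By (1), the image lies in $Q_k$. Hence $\operatorname{vol}Q_{k+1}\le4^{jn}\operatorname{vol}Q_k$.

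Together these estimates give

$$\operatorname{vol}Q_k\le(1-1/e)^{k-\phi_k}\,4^{n\phi_k}\operatorname{vol}P_0 .$$

Compare this with (2) and use $\phi_k\le8\delta^{-2}\ln(1/\varepsilon)$. We obtain $k=O(n\delta^{-2}\ln(1/\varepsilon))$. □

## 3. A system on which all $\kappa$-centers are slow

**Theorem 3.1.** *There is $c>0$ with the following property. For $1\le\kappa\le c\sqrt n$ and every integer $J\ge1$, there are a polytope $P_0$ with at most $2n$ facets and a finite list of inequalities with solution set $K=2^{-J}P_0\subset P_0$. If the oracle returns the first violated inequality in the list, then every method that queries $\kappa$-centers, with cuts of any depth, makes at least $cJn^2/\kappa^2$ unsuccessful calls.*

Taking $J=\lfloor\log_2(1/\varepsilon)\rfloor$ gives the lower bound of Theorem 1.1.

Here is the plan. A $\kappa$-center can stray a distance of order $\delta\approx\kappa/\sqrt n$ from a point that the cuts determine. We move this point through a counter with about $\delta^{-2}$ states. In each state, about $n$ further coordinates must move by about $\delta/\sqrt n$ each. A query can anticipate only a small fraction of these moves. When the counter is exhausted, the construction repeats at half the scale.

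### 3.1. The construction

Put $\delta=3\kappa/\sqrt n$ and $M=\lfloor n/8\rfloor$. Let $h$ be the largest integer with $2^{h/2}\delta\le\tau$, where $\tau$ is a small absolute constant fixed below. For small $c$, the hypothesis forces $n$ to be large. We may therefore assume $h\ge1$, $M\ge n/9$ and $M+h\le n/4$.

There are $M+h$ *bits*. Of these, $M$ are *leaves* at level 0, and there is one *counter bit* $j$ at each level $j=1,\dots,h$. Each bit $i$ has a length $D_i$ and a cost $w_i$. All leaves have

$$D_0=1000\,\delta/\sqrt M,\qquad w_0=16D_0^2 .$$

For the counter bits, put

$$\gamma_j=2^{-j/4},\qquad \nu_j=2^{-\min(j,\,h-j)/4},\qquad D_j=1000\,\delta\,2^{j/2}\nu_j .$$

For $1\le j\le h+1$, define recursively

$$V_j=16D_0+\sum_{i\text{ of level}<j}(w_i+16D_i^2),\qquad w_j=16D_j^2+(1+\gamma_j)V_j\quad(j\le h).$$

Finally let $\mu_i=w_i/D_i$. We can fix $\tau$ so that

$$\mu_i,\quad D_0,\quad \sum_{j=1}^hD_j,\quad \sum_{\text{all }i}D_i^2,\quad V_{h+1},\quad \frac{\delta}{\gamma_j}\ \le\ \frac1{200},\qquad\qquad \frac{\delta}{D_j}\le\frac{\gamma_j}{1000}. \tag{3}$$

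To see this, note that $D_0\le1000\delta^2$, so $V_1=O(\delta^2)$. Also $V_{j+1}=(2+\gamma_j)V_j+32D_j^2$, and both $\sum\gamma_j$ and $\sum\nu_j^2$ are bounded. Hence $w_j\le V_{j+1}=O(2^j\delta^2)$, with a constant independent of $\tau$. Using $\nu_j\ge2^{-(h-j)/4}$, we find that the first six quantities in (3) are $O(\tau)$. The last inequality follows from $\nu_j\ge2^{-j/4}$.

The coordinates of $R^n$ are a pair $(u_i,v_i)$ for each bit, together with $z\in R^{n-2(M+h)}$. Define the linear functions

$$b_i=u_i/D_i,\qquad s=\sum_kz_k+\sum_i(\mu_iu_i+v_i),$$

and let

$$P_0=\{(u,v,z)\ge0:\ u_i-v_i\le D_is\ \text{ for all } i,\ \ s\le1\}.$$

A *cover with lead $j$* is a linear form

$$L(b)=b_j+\sum_{i\in Z}(1+\gamma_i)b_i,$$

where $Z$ is a set of counter bits whose levels exceed that of $j$.

Write $t\in\{0,\dots,2^h-1\}$ as $\sum_jt_j2^{j-1}$ with $t_j\in\{0,1\}$. For $t\ge1$, let $j(t)$ be the least $j$ with $t_j=1$. For each leaf $p$, put

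$$L_t(b)=b_{j(t)}+\sum_{i>j(t),\ t_i=0}(1+\gamma_i)b_i,\qquad L_{t,p}(b)=b_p+\sum_{t_i=0}(1+\gamma_i)b_i .$$

The list starts with the inequalities of $P_0$ and continues with blocks $m=0,\dots,J-1$. Put $s_m=2^{-m}$. Block $m$ contains, for $t=0,1,\dots,2^h-1$ in turn,

$$C(t):\ L_t(b)\ge2s-\tfrac32s_m\quad(\text{if }t\ge1),\qquad\text{then}\qquad C(t,p):\ L_{t,p}(b)\ge2s-\tfrac32s_m\quad\text{for all leaves }p .$$

The block ends with the inequality $s\le s_{m+1}$. Its covers are redundant when $s\le\frac34s_m$. Thus $K=2^{-J}P_0$.

### 3.2. Location of the centers

**Proposition 3.2.** *Let $P$ be obtained from $P_0$ by adding $s\le\sigma$, where $0<\sigma\le1$, and finitely many inequalities $L(b)\ge2s-\beta$, where $L$ is a cover and $\beta\ge\sigma$. Define $\hat b$ from the highest level downward: $\hat b_j$ is the least nonnegative number that satisfies all added inequalities with lead $j$ when $s=\sigma$. Then every $\kappa$-center of $P$ satisfies*

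$$|s-\sigma|\le\delta\sigma,\qquad b_i=\frac s\sigma\,\hat b_i+\frac{\sigma\zeta_i}{D_i}\quad\text{for some }\zeta\text{ with }\|\zeta\|\le1.01\,\delta .$$

*Proof.* Scale so that $\sigma=1$. The added inequalities become $L(b)\ge\theta-2(1-s)$ with $\theta=2-\beta\le1$. Hence $0\le\hat b_i\le1$. Put

$$\rho=1-\sum_iw_i\hat b_i\in[0.99,1],\qquad \ell_i=\frac{\rho+D_i(1-\hat b_i)}{1+\mu_i}\in[0.98,1.01].$$

We verify the hypotheses of Lemma 2.3 in four steps.

*Step 1: an inscribed simplex.* One vertex of $S$ is the origin. The others are obtained from the point $u_i=D_i\hat b_i$, $v=0$, $z=0$ by one of the following moves:

- increase one $z_k$ by $\rho$;
- increase one $v_i$ by $\rho$;
- increase one $u_i$ by $\ell_i$ and the corresponding $v_i$ by $\rho-\mu_i\ell_i$.

These $n$ vertices have $s=1$ and $b\ge\hat b$. In the third case $u_i-v_i=D_i$. Thus $S\subset P$.

The barycentric coordinates are $1-s$ for the origin, $z_k/\rho$ for the first kind of vertex, and

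$$\lambda_i=\frac{u_i-sD_i\hat b_i}{\ell_i},\qquad \lambda_i'=\frac{v_i+\mu_i(u_i-sD_i\hat b_i)}\rho-\lambda_i \tag{4}$$

for the third and second kinds, respectively.

Give the origin weight $1/2$ and each vertex of the first kind weight 1. Give both vertices of bit $i$ weight $\omega_i=1/(1+2\eta_i)$, where $\eta_i=4D_i$ for a counter bit and $\eta_i=3w_0$ for a leaf. By (3), the product of all weights is at least $\frac12e^{-0.14}>\frac13$.

Let $\Phi$ be the weighted sum of squares of the barycentric coordinates. It remains to prove that $\Phi\le1$ on $P$.

*Step 2: reduction to special points.* Given a point of $P$, put $b_i'=\min(b_i,s)$. These values still satisfy the added inequalities, whose right-hand sides are at most $s$. Also $v_i\ge u_i-D_ib'_i\ge0$.

The point is therefore $((D_ib_i')_i,0,0)$ plus a nonnegative combination of directions of three types:

- the unit vector of $z_k$;
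- the unit vector of $v_i$;
- the sum of the unit vectors of $u_i$ and $v_i$, divided by $1+\mu_i$.

Each direction increases $s$ by 1. Hence the coefficients add up to $\rho r$, where $r=(s-\sum w_ib'_i)/\rho\ge0$. Since $\Phi$ is convex, we may assume that this whole amount is placed on a single direction.

Put

$$q=1-s,\qquad \xi_i=b_i'-s\hat b_i,\qquad g_i=D_i\xi_i,\qquad G=\sum_iw_i\xi_i .$$

Then $r=s-G/\rho$. We write $\xi^+$ and $\xi^-$ for the positive and negative parts.

*Step 3: a growth inequality.* Let $Y=2q+\sum_{j=1}^h(1+\gamma_j)\xi_j^+$. We claim that

$$T:=G+q/10\ \ge\ 16\,(\|g\|^2+D_0Y). \tag{5}$$

If $\hat b_i=0$, then $\xi_i^-=0$. Otherwise some inequality with lead $i$ has $L(\hat b)=\theta>0$, and so

$$L(\xi)\ge\theta-2q-s\theta\ge-2q .$$

In both cases,

$$\xi_i^-\le2q+\sum_{j\text{ above }i}(1+\gamma_j)\xi_j^+\le Y. \tag{6}$$

Since $|\xi_i|\le1$,

$$G-16\|g\|^2-16D_0Y\ \ge\ \sum_i(w_i-16D_i^2)\xi_i^+-\sum_i(w_i+16D_i^2)\xi_i^--16D_0Y .$$

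The first sum on the right equals $\sum_j(1+\gamma_j)V_j\xi_j^+$. By (6) and the definition of $V_j$, the two subtracted terms total at most this sum plus $2qV_{h+1}$. This proves (5). It follows that

$$r\le1-\tfrac89q-T\le1. \tag{8}$$

*Step 4: containment.* By (4), the barycentric coordinates other than that of the origin form a vector $f+r\psi$. Here $f$ vanishes on the vertices of the first kind. On the pair $(\lambda_i,\lambda_i')$ it equals

$$(g_i/\ell_i)(1,-\chi_i),\qquad \chi_i=1-\mu_i\ell_i/\rho\in[0,1].$$

Thus $\|f\|^2\le8\|g\|^2\le0.04$. The vector $\psi$ depends on the chosen direction:

- For $z_k$, it is the corresponding unit vector.
- For $v_i$, it is $(0,1)$ on the pair of bit $i$.
- For the third type, it is $(1-\alpha,\alpha)$ on that pair, where $\alpha=D_i(1-\hat b_i)/((1+\mu_i)\ell_i)\le D_i/\rho$.

If $r<1/2$, then $\Phi\le\frac12+(0.2+0.5)^2<1$. Suppose now that $r\ge1/2$. If $\omega$ is the weight on the support of $\psi$, then

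$$\Phi\le q/2+8\|g\|^2+\omega X,\qquad X=2rf^T\psi+r^2\|\psi\|^2 .$$

For the first type of direction, $X=r^2$.

For the second type, $X\le r^2+4rg_i^-$. For a counter bit, $4g_i^-\le\eta_i$. For a leaf, $4g_i^-\le4D_0Y$ by (6).

For the third type, $X\le r^2$ if $g_i\le0$. If $g_i>0$, then $b_i'\le s$ gives $g_i/\ell_i\le s(1+\mu_i)\alpha$. Consequently

$$X\le r^2+2\alpha(1-\alpha)r\big((1+\mu_i)s-r\big)\le r^2+3r(w_i+D_iT),$$

and $3w_i\le\eta_i$.

Since $r\ge1/2$, we have $\omega_i(r^2+r\eta_i)\le r^2\le r$. In all three cases, (3), (5) and (8) now give

$$\Phi\le q/2+8\|g\|^2+r+4D_0Y+0.015\,T\le1-\big(\tfrac89-\tfrac12\big)q-0.485\,T\le1 .$$

By Lemma 2.3, the barycentric coordinates of a $\kappa$-center have norm at most $\delta$. The proposition follows from (4), with $\zeta_i=\ell_i\lambda_i$. □

### 3.3. Counting the calls

*Proof of Theorem 3.1.* Let $\sigma$ be the current upper bound on $s$. Say that *epoch $m$* begins when first $\sigma\le s_m/(1-\delta)$.

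We show inductively that nothing from block $m$ or later is returned before epoch $m$ begins. We also show that at least $2^hM/2$ calls are then made before the last inequality of block $m$ is returned. The first assertion ensures that every cover in the current polytope has $\beta\ge\sigma$, so Proposition 3.2 applies throughout.

Fix an epoch and scale so that $s_m=1$. Until $s\le1/2$ is returned, we have $1\le\sigma\le1/(1-\delta)$, and the covers of earlier blocks are redundant. A returned cover of the current block is stored as $L(b)\ge2s-\beta$, where $\beta\ge3/2$ can only decrease with time. We use three estimates, which follow from Proposition 3.2 and (3).

- (a) At $s=\sigma$, every stored right-hand side is at most $\frac12+3\delta$.
- (b) At a query, the listed right-hand side $2s-\frac32$ is at least $\frac12-2\delta$.
- (c) At a query, $|b_j-\hat b_j|\le2\delta/D_j$ for every counter bit. Hence the terms of level at least $j$ in any cover differ from their values at $\hat b$ by a total of at most $4\sum_{i\ge j}\gamma_i/1000\le\gamma_j/32$.

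Call $C(t)$ *installed* if it is stored with $\beta\le\frac32+\gamma_{j(t)}/8$. Call $t\ge1$ *current* from the first return of $C(t)$ until the first return of an inequality listed after all the $C(t,p)$. State 0 is current from the beginning of the epoch until such a return.

Let $t^{[j]}$ denote $t$ with its bits below $j$ set to zero. We maintain the following invariant: while $t\ge1$ is current, $C(t^{[j]})$ is installed for every $j>j(t)$ with $t_j=1$.

We first compute $\hat b$. For $j>j(t)$ we claim that

$$t_j=0\ \Rightarrow\ \hat b_j=0,\qquad\qquad t_j=1\ \Rightarrow\ (1+\gamma_j)\hat b_j\ge\tfrac12+3\delta. \tag{9}$$

Use downward induction on $j$. Consider a stored $C(t')$ with lead $j$, so that $t'\le t$. Suppose $t'$ differs from $t$ above level $j$. At the highest level $i$ where they differ, $t'_i=0$ and $t_i=1$. Then $L_{t'}$ contains the term $(1+\gamma_i)b_i$. By (a) and the induction hypothesis, $C(t')$ imposes nothing on $\hat b_j$.

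The only other possibility is $t_j=1$ and $t'=t^{[j]}$. All the other terms of this cover vanish at $\hat b$. Since it is installed, $\hat b_j\ge\frac12-\gamma_j/8$, which gives (9).

The same argument shows that $\hat b_{j(t)}=\max(0,2\sigma-\beta)$, where $\beta$ belongs to $C(t)$. Once $C(t)$ is installed, it extends (9) to all counter bits. It then also shows that $\hat b_p=0$ for every leaf whose $C(t,p)$ has not been returned. These last two conclusions hold for $t=0$ as well.

We now examine the next query.

(i) Suppose $t\ge1$ and $C(t)$ is not installed. With $j=j(t)$, estimate (c) gives
$$L_t(b)<\tfrac12+3\delta-\gamma_j/8+\gamma_j/32<\tfrac12-2\delta .$$
By (b), the query violates $C(t)$, so the oracle returns nothing later in the list.

(ii) Suppose $C(t)$ is installed, or $t=0$. By (b) and (c), an unreturned $C(t,p)$ can hold at the query only if $b_p\ge1/4$. This requires $|\zeta_p|\ge D_0/5$. At most $25(1.01\delta)^2/D_0^2<M/2$ leaves have this property. So the oracle cannot pass the inequalities $C(t,p)$ until at least $M/2$ of them have been returned.

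(iii) In the situation of (ii), suppose $t<2^h-1$. Every bit occurring in $L_{t+1}$ is a zero of $t$. By (9), (b) and (c), the query violates $C(t+1)$, so this inequality cannot be skipped. When it is first returned the invariant holds for $t+1$, because the ones of $t+1$ above $j(t+1)$ are ones of $t$ with the same prefixes. If $t=2^h-1$, the query violates $s\le1/2$, which likewise cannot be skipped.

Thus each of the $2^h$ states accounts for at least $M/2$ calls. Afterwards, as long as $\sigma>s_{m+1}/(1-\delta)$, every query has $s>s_{m+1}$. So block $m+1$ is not reached before its epoch begins. This completes the induction.

The total is at least $J2^hM/2$ calls, and $2^h\ge\tau^2n/(18\kappa^2)$. □

### 3.4. Starting from a simplex

For deterministic methods, the special shape of $P_0$ can itself be produced by cuts.

**Corollary 3.3.** *Let $1\le\kappa\le c\sqrt n$, and let the initial polytope be a simplex. Every deterministic method that queries $\kappa$-centers and uses deep cuts needs at least $c\,n^2\kappa^{-2}\lfloor\log_2(1/(1100\kappa\varepsilon))\rfloor$ calls on some instance of (FP).*

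*Proof.* Put $R=1+\sum_iD_i$, so that $R\le2+MD_0\le1100\kappa$. Use the coordinates $X=(y,y',z)$, where

$$y_i=v_i-u_i+D_is,\qquad y_i'=(1+\mu_i)u_i .$$

Their sum $\sum X$ equals $Rs$. The polytope $P_0$ of §3.1 is the simplex $\Delta=\{X\ge0:\sum X\le R\}$ cut by the inequalities

$$y_i+\frac{y_i'}{1+\mu_i}\ge\frac{D_i}R\sum X. \tag{10}$$

Moreover $R/D_i\le2/D_0+M<n/4$.

Start from $\Delta$, with the roles of the coordinates unassigned. Answer a query outside $\Delta$ by a violated facet. For a query in $\Delta$, choose the two smallest unassigned coordinates. At least $n/2$ are unassigned, so these two have sum at most $(4/n)\sum X$. Assign them to a new bit and return (10). This inequality is violated unless $X=0$, when it is tight. After $M+h$ such answers the polytope is $P_0$, and we continue as in Theorem 3.1.

Let $X^0$ have $y_i=D_i$ and all other coordinates zero. All the answers are valid for $K=2^{-J}(X^0+\Delta/R)\subset2^{-J}P_0$, and this set does not contain the origin. Take $J=\lfloor\log_2(1/(1100\kappa\varepsilon))\rfloor$; there is nothing to prove if $J<1$. □

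## 4. The weighted center

For a system $l\le A^Tx\le u$ with nonempty interior and weights $d\ge0$, Liao and Todd [10] consider the enclosing ellipsoid

$$\Big\{x:\ \sum_kd_k(a_k^Tx-l_k)(a_k^Tx-u_k)\le0\Big\},\qquad H=\sum_kd_ka_ka_k^T\succ0 .$$

Their first weighted center is the center $x$ of the smallest such ellipsoid. It exists, is unique and is an interior point, and the suitably normalized optimal weights form a convex set [10, Theorems 2.7 and 2.14, Corollary 2.9]. Put $r_k=(l_k+u_k)/2$. After rescaling $d$, the definition of the center and the optimality conditions [10, (9)] give

$$\sum_kd_k(a_k^Tx-r_k)a_k=0,\qquad\quad d_k>0\ \Rightarrow\ (a_k^Tx-l_k)(u_k-a_k^Tx)=a_k^TH^{-1}a_k. \tag{11}$$

This ellipsoid need not be nearly minimal among all ellipsoids, so §3 does not apply to it. We consider the method that keeps every normal seen so far and makes deep cuts. At each iteration it takes $l_k$ and $u_k$ to be the exact minimum and maximum of $a_k^Tx$ on the current polytope, and it queries the weighted center.

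**Theorem 4.1.** *For all large $n$ there is a list of inequalities whose solution set in $P_0=[-1,1]^n$ contains $[1/2,1]^n$, and on which this method makes $\Omega(n^2)$ calls when the oracle returns the first violated inequality.*

*Proof.* Let $h$ be the largest integer with $2^{h/2}\le\tau n$, for a new small constant $\tau$. Define $\gamma_j$ and $\nu_j$ as in §3.1. Since $\sum\sqrt{\nu_j}<25$, we can choose disjoint blocks of coordinates of sizes $n_j=\lfloor n\sqrt{\nu_j}/25\rfloor$, $j=1,\dots,h$. For large $n$, each $n_j$ is at least $n^{7/8}/50$. The remaining coordinates play no role. Put

$$D_j=\frac{1000\cdot2^{j/2}\nu_j}{n_j},\qquad V_j=\sum_{i<j}(w_i+3n_iD_i^2),\qquad w_j=n_jD_j^2+(1+\gamma_j)\Big(1+\frac2{n_j}\Big)V_j .$$

Let $\varphi(y)=y/(1-y^2)$, and define $o_j\in(0,1)$ by $n_jD_j\varphi(o_j)=w_j$.

The sums $\sum\gamma_j$, $\sum1/n_j$ and $\sum\nu_j^{3/2}$ are bounded, so the recursion gives $w_j=O(2^j/n)$. It follows that $o_j$ and $D_j$ are $O(\tau)$. Fix $\tau$ so that $o_j+2D_j\le1/4$. Note also that $1/(n_jD_j)\le\gamma_j/1000$.

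Let $m_j$ be the mean of the coordinates in block $j$, and put $b_j=(m_j-o_j)/D_j$. The list consists of

$$b_j\ge0\quad(j=1,\dots,h),\qquad\text{followed by}\qquad L_t(b)\ge1\quad(t=1,\dots,2^h-1).$$

We call these inequalities the cuts, and we regard $b_j\ge0$ as having lead $j$. All cuts hold on $[1/2,1]^n$. They also hold when one coordinate is $-1$ and the others are 1, so the bounds on each coordinate remain $\pm1$.

We prove that the oracle returns every cut, in order. Suppose that an initial segment of the list has been returned, and let $x$ be the weighted center.

*The weights on the coordinates.* By symmetry, uniqueness and convexity, $x$ is constant on each block. We may also assume that the coordinates of block $j$ have a common weight $d^{(j)}$.

Vectors supported on that block with sum zero are eigenvectors of $H$ with eigenvalue $d^{(j)}$. Thus $d^{(j)}>0$. The diagonal entries of $H^{-1}$ on the block lie between $(1-1/n_j)/d^{(j)}$ and $1/d^{(j)}$. By (11),

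$$d^{(j)}=\frac{\vartheta_j}{1-m_j^2},\qquad 1-\frac1{n_j}\le\vartheta_j\le1 .$$

In particular, $a_k^TH^{-1}a_k\le2\|a_k\|^2$ for every cut.

*The weights on the cuts.* Let $\pi_{kj}$ be the coefficient of $b_j$ in cut $k$, and put $y_k=d_k(r_k-a_k^Tx)$. The first equation in (11) becomes

$$F_j:=\vartheta_jn_jD_j\varphi(m_j)=\sum_ky_k\pi_{kj}. \tag{12}$$

The polytope contains $[1/2,1]^n$, so $u_k-l_k\ge\|a_k\|_1/2$. If $y_k\ne0$, then (11) shows that $a_k^Tx$ is within $8\|a_k\|_\infty$ of the nearer bound. Hence, for a cut with lead $j$,

$$y_k>0\ \Rightarrow\ a_k^Tx-l_k\le8\|a_k\|_\infty\le\gamma_j/60. \tag{13}$$

We next show that $b_j\le2$ for all $j$. Otherwise $F_j>0$, so some cut involving $j$ has $y_k>0$. Lowering block $j$ until $b_j=1$ stays in the polytope and reduces $a_k^Tx$ by more than 1. This contradicts (13).

Therefore every $m_j$ is at most $1/4$. Since $u_k=\|a_k\|_1$ and the blocks are large, $u_k-a_k^Tx\ge\frac34\|a_k\|_1>8\|a_k\|_\infty$. Thus $y_k\ge0$ for every cut. Because $\varphi'\le3/2$ on $[0,1/4]$, we also have

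$$F_j\le w_j+3n_jD_j^2. \tag{14}$$

*The next answer.* If $b_j\ge0$ has not yet been returned, no stored cut involves $j$. Then (12) gives $m_j=0$, so $b_j<0$. Hence the first $h$ cuts are returned in order.

Now suppose that these cuts and $L_1\ge1,\dots,L_t\ge1$ have been returned, where $0\le t<2^h-1$. We claim that

$$t_i=0\ \Rightarrow\ b_i\le\gamma_i/60. \tag{15}$$

Use downward induction on $i$. For $j>i$ with $t_j=1$, the cut $L_{t^{[j]}}\ge1$ and the induction hypothesis give

$$b_j\ge1-2\sum_{l>j}\gamma_l/60\ge1-\gamma_j/5 .$$

Thus $(1+\gamma_j)b_j\ge1$. As in the proof of (9), every stored $L_{t'}$ with lead $i$ contains such a term.

Consequently, setting $b_i=0$ and all lower bits to 1 gives another point of the polytope. So every stored cut with lead $i$ has $a_k^Tx-l_k\ge b_i$.

If $b_i>\gamma_i/60$, then (13) makes $y_k=0$ for all these cuts. By (12) and (14),

$$F_i\le(1+\gamma_i)\sum_{j<i}F_j\le(1+\gamma_i)V_i .$$

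But $b_i\ge0$ gives $F_i\ge(1-1/n_i)w_i>(1+\gamma_i)V_i$. This contradiction proves (15).

Only zeros of $t$ occur in $L_{t+1}$, so (15) gives $L_{t+1}(b)<1$. The center satisfies all earlier cuts, and the oracle therefore returns this one. The number of calls is at least $2^h-1=\Omega(n^2)$. □

## 5. Summary and conclusions

We have determined, up to constant factors, the worst-case oracle complexity of (FP) for methods that query centers of nearly minimal enclosing ellipsoids. Keeping all cuts and computing the smallest ellipsoid exactly leaves the order $n^2\ln(1/\varepsilon)$ unchanged, and so does any constant-factor approximation of its volume. Beyond that, a factor $\kappa\le c\sqrt n$ in volume buys exactly a factor of order $\kappa^2$ in oracle calls. The weighted center of [10], used as a cutting plane center with tight bounds, can also need a quadratic number of calls.

Three limitations point to further work.

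(1) Our lower bounds concern feasibility with a worst-case separation oracle. They do not cover an oracle that returns a most violated inequality, nor convergence in function value for convex minimization.

(2) Theorem 4.1 is proved for deep cuts and $\varepsilon=1/4$. We have not established the additional factor $\ln(1/\varepsilon)$ for the weighted center. The theorem also does not bound the Newton iterations of [10], which we have not studied here and which use all inequalities of an explicit system at once.

(3) Algorithm 2.1 uses exact minimum volume ellipsoids and centers of gravity. We make no claim about its arithmetic cost.
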